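\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Optimal approximation of Sobolev functions by SignReLU networks,\\ uniformly in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are used on high-dimensional data, but most approximation theorems for them hide the dimension in a constant. Li, Feng and Zhou proved that SignReLU networks with $O(\varepsilon^{-d/r})$ weights approximate the unit ball of a Chebyshev-weighted Sobolev space $W^r_p$ on the $d$-cube to accuracy $\varepsilon$. For $1<p<\infty$, we show that the best error attainable with $\cN$ weights is $[d(\cN^{2/d}-1)]^{-r}$, up to factors depending only on $r$ and $p$. In particular, $\exp(C\varepsilon^{-1/r})$ weights suffice in every dimension. For uniform approximation of $W^r_\infty$, the best error is $\min\{1,d^{\max\{1,r/2\}}\cN^{-2r/d}\}$ in the same sense. When the depth is limited to a suitable absolute constant, both formulas hold with $\cN\ln\cN$ in place of $\cN^2$. The lower bounds allow arbitrary weights, selected in an arbitrary way. Our proof also settles the odd-smoothness case left open by Krieg in the uniform recovery of $C^r$ functions.
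\end{abstract}

keywords: Deep neural networks, SignReLU activation, Sobolev spaces, Curse of dimensionality

\section{Introduction}

{\bf Deep learning} routinely handles inputs with thousands of coordinates. To be informative for such inputs, an approximation theorem has to describe how the size of a network depends on the dimension as well as on the accuracy.

A neural network of depth $\cL$ with input $\bm x\in\RR^d$ is a function
\begin{equation}\label{net}
\Phi=\cA_{\cL+1}\circ\rho\circ\cA_{\cL}\circ\cdots\circ\rho\circ\cA_1,
\end{equation}
where the maps $\cA_i$ are affine and the activation $\rho$ acts coordinatewise. Its size, or number of weights, is the number of nonzero matrix and bias entries. We work with the SignReLU activation \cite{LS},
\[
\rho(t)=t\quad(t\ge0),\qquad \rho(t)=\frac{t}{1-t}\quad(t<0).
\]
Li, Feng and Zhou \cite{LFZ} showed that SignReLU networks can imitate both ReLU networks and rational networks. Their Theorem 2 approximates the unit ball of a weighted Sobolev space $W^r_p$, $1\le p<\infty$, to accuracy $\varepsilon$ with depth $O(\varepsilon^{-1/r})$ and size $O(\varepsilon^{-d/r})$, and states a constant of the form $C_rd$ for the size. For $W^r_\infty$ it gives size $O(\varepsilon^{-d/r})$ at a depth independent of $\varepsilon$. Here we determine the optimal joint dependence on $\varepsilon$ and $d$ for these classes when $p>1$.

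\subsection{Related work}

In a fixed dimension the rates are well understood. The size $\varepsilon^{-d/r}$ is attained at bounded depth by smooth activations \cite{Mh,LWWZ}, and it is optimal when the weights depend continuously on the target \cite{DHM}. Without continuity, deep ReLU networks halve the exponent \cite{Ya,YZ}. Siegel \cite{Si} and Yang \cite{Yang} extended this to Sobolev spaces in $L_p$, with constants that depend on $d$. Nagler \cite{Na} recently obtained the uniform error $(W^2L^2\log W)^{-r/d}$ on H\"older balls with width $W$ and depth $L$, up to factors polynomial in $d$ in the width, the depth and the error. These upper bounds pass to SignReLU by \cite[Theorem 1]{LFZ}, so the halved exponent in our results is not new in itself.

Less is known about the role of $d$. Schneider, Ullrich and Vyb\'iral \cite{SUV} gave network bounds with explicit dependence on $d$ in $L_2$. K\"uhn, Mayer and Ullrich \cite{KMU} determined the linear approximation numbers of periodic Sobolev--Hilbert spaces uniformly in $d$. Krieg \cite{Kr} showed that uniform recovery of $C^r$ functions takes $(\Theta(\sqrt d\,\varepsilon^{-1/r}))^d$ samples when $r$ is even, and left a gap for odd $r\ge3$.

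Our results concern the quantity
\[
E_p(\cN,\cL,d)=\sup_f\ \inf_\Phi\ \|f-\Phi\|,
\]
where $f$ ranges over the Sobolev ball of \cite{LFZ}, the error is measured in the corresponding $L_p$ norm, and $\Phi$ ranges over all SignReLU networks of size at most $\cN$ and depth at most $\cL$. The proofs are collected in the Appendix.

{\bf Contributions.} Theorem \ref{main} bounds $E_p$ from above and below with constants independent of $d$. For $p>1$ the bounds match both at bounded depth and at unrestricted depth. For $1<p<\infty$ they show that the class has no curse of dimensionality. The main new tool is a nonlinear, dimension-free Jackson inequality of arbitrary order (Proposition \ref{jackson}). For $p=\infty$ we find the exact power of $d$ in the error, using an interpolation formula that also closes Krieg's gap (Proposition \ref{sampling}).

\subsection{Notations}

The letters $c,C,C_0,\dots$ denote positive constants depending only on $r$ and $p$; $c$ and $C$ may change from line to line. From now on, constants in $O(\cdot)$ are absolute. Factors polynomial in $d$ are absorbed into $C^d$. We write $\sigma(t)=\max\{t,0\}$, $\chi_A$ for the indicator of $A$, $H=\chi_{[0,\infty)}$, and $|\bm k|=k_1+\dots+k_d$. A dyadic box is a product of dyadic subintervals of $[0,1]$. These intervals are closed on the left and open on the right, except at the endpoint $1$. On $[0,1]^d$, $\|\cdot\|_p$ refers to Lebesgue measure. For $0<\cL\le\cN$ we put
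\[
K(\cN,\cL)=\cN\cL\ln(e\cN/\cL),\qquad K_*(\cN,\cL)=\cN\min\{\cN,\ \cL^2\ln\cN\}.
\]
The function $K$ is increasing in both arguments and homogeneous of degree two, and $K\le\cN^2$.

\section{Theoretical results for Sobolev functions}

\subsection{Basic properties of SignReLU networks}

It is convenient to build networks from a larger set of gates. A \emph{circuit} is a map of the form \eqref{net} in which each neuron has its own activation, chosen among $\sigma$, $H$ and the powers $t^m$, $m\in\NN_+$. Its size is the number of nonzero parameters, plus the number of neurons, plus the sum of the exponents $m$. We call it \emph{continuous} if it does not use $H$.

\begin{lem}\label{simulate}
Let $\Psi$ be a circuit of depth $L$ and size $S$ on a compact cube.
\begin{enumerate}
\item[\rm(i)] If $\Psi$ is continuous, it is a uniform limit of SignReLU networks of depth $O(L)$ and size $O(S)$.
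\item[\rm(ii)] In general, $\Psi$ is such a limit in $L_p(\nu)$ for every finite Borel measure $\nu$ and $1\le p<\infty$.
\item[\rm(iii)] On any finite set, $\Psi$ agrees with a continuous circuit of depth $O(L)$ and size $O(S)$.
\end{enumerate}
\end{lem}

The next lemma stores a table of integers. It is a version of bit extraction \cite{BMM,BHLM}; tables with an $\ell_1$ constraint were treated in \cite{Si,Yang}.

\begin{lem}\label{table}
Let $b,L\in\NN_+$, and let $z_0,\dots,z_{M-1}$ be integers with $M+\sum_i|z_i|\le Z$. Some circuit of depth $O(L)$ and size $O(Z/(bL)+4^bL)$ maps each $i$ to $z_i$.
\end{lem}

In the other direction, the counting methods of \cite{GJ,BMM} limit what a network can store.

\begin{lem}\label{count}
There is an absolute constant $C_*\ge16$ with the following property. Let $3\le\cL\le\cN$, $M\ge C_*dK_*(\cN,\cL)$ and $\bm x_1,\dots,\bm x_M\in\RR^d$. SignReLU networks of size at most $\cN$ and depth at most $\cL$ produce at most $e^{M/16}$ vectors $(\sgn\Phi(\bm x_j))_{j\le M}$.
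\end{lem}

\subsection{Optimal approximation of weighted Sobolev functions}

For $1\le p<\infty$, let $d\mu=\pi^{-d}\prod_i(1-x_i^2)^{-1/2}d\bm x$ on $[-1,1]^d$. The quantity $E_p$ refers to the $L_p(\mu)$ error on the ball
\[
\sum_{|\bm k|\le r}\|D^{\bm k}f\|_{L_p(\mu)}\le1 .
\]
The measure in \cite{LFZ} is a constant multiple of $\mu$. That constant scales the Sobolev norm and the error equally, so it does not affect $E_p$. As in \cite{LFZ}, $E_\infty$ refers to the uniform error on $[0,1]^d$ for continuous $f$ with $\max_{|\bm k|\le r}\|D^{\bm k}f\|_\infty\le1$.

\begin{thm}\label{main}
There is an absolute integer $\cL_0\ge3$ such that the following holds. Let $r\in\NN_+$ and $1\le p\le\infty$. There are $c,C>0$, depending only on $r$ and $p$, for which the bounds below are valid for all $d\in\NN_+$ and all integers $\cL_0\le\cL\le\cN$. Here $K=K(\cN,\cL)$ and $K_*=K_*(\cN,\cL)$.
\begin{enumerate}
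\item[\rm(i)] If $1<p<\infty$, then
\[
c\,\big[d(K_*^{1/d}-1)\big]^{-r}\le E_p(\cN,\cL,d)\le C\,\big[d(K^{1/d}-1)\big]^{-r}.
\]
\item[\rm(ii)] With $\beta=\max\{1,r/2\}$,
\[
c\min\{1,d^\beta K_*^{-r/d}\}\le E_\infty(\cN,\cL,d)\le C\min\{1,d^\beta K^{-r/d}\}.
\]
\item[\rm(iii)] For $p=1$ the lower bound in {\rm(i)} holds, and $E_1(\cN,\cL,d)\le CK^{-r/d}$.
\end{enumerate}
\end{thm}

A network whose depth exceeds its size is constant. Hence $\cL=\cN$ is the case of unrestricted depth, and there $K=K_*=\cN^2$. Solving for $\cN$ gives the following statement.

\begin{cor}\label{size}
Let $\cN_p(\varepsilon,d)$ be the least size for which the worst-case error is at most $\varepsilon$. There is $\varepsilon_0=\varepsilon_0(r,p)>0$ such that, for all $d$ and $0<\varepsilon\le\varepsilon_0$,
\begin{gather*}
\Big(1+\frac{c\,\varepsilon^{-1/r}}{d}\Big)^{d/2}\le\cN_p(\varepsilon,d)\le\Big(1+\frac{C\varepsilon^{-1/r}}{d}\Big)^{d/2}\qquad(1<p<\infty),\\
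\big(c\,d^{\beta}/\varepsilon\big)^{d/(2r)}\le\cN_\infty(\varepsilon,d)\le\big(Cd^{\beta}/\varepsilon\big)^{d/(2r)}.
\end{gather*}
\end{cor}

For $1<p<\infty$ and $\varepsilon\le d^{-r}$, the size $C_rd\,\varepsilon^{-d/r}$ of \cite{LFZ} thus becomes $(C/d)^{d/2}\varepsilon^{-d/(2r)}$. Taking the supremum over all dimensions gives
\[
\exp(c\,\varepsilon^{-1/r})\le\sup_d\ \cN_p(\varepsilon,d)\le\exp(C\varepsilon^{-1/r}).
\]
Linear methods admit no such bound. For $p=2$ the functions $x_i/2$ are orthogonal and lie in the ball, so every linear space of dimension at most $d/2$ has worst-case error at least $1/4$.

\begin{rem}\label{depths}
At depth $\cL_0$, both $K$ and $K_*$ are of order $\cN\ln\cN$. So for every $p$, Theorem \ref{main} reduces the depth in \cite{LFZ} to an absolute constant and still saves a logarithm in the size. In general $K_*\le2K\min\{\cL,\cN/\cL\}$. If $\min\{\cL,\cN/\cL\}\le2^d$, then $K_*\le\min\{4^dK,K^2\}$ and $K_*^{1/d}-1\le5(K^{1/d}-1)$. The two sides of {\rm(i)} and of {\rm(ii)} therefore match throughout this range.
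\end{rem}

\subsection{Approximation with sharp dependence on dimensionality}

Two results about functions lie behind the upper bounds. The first contains no reference to $d$ in its estimates.

\begin{prop}\label{jackson}
Let $1<p<\infty$ and $r,R\in\NN_+$. There is an integer $m\le CR^C$ with the following property. For every $d$ and every $F$ on $[0,1]^d$ with $\sum_{|\bm k|\le r}\|D^{\bm k}F\|_p\le1$, there are a family $\cB$ of at most $e^{6R}$ dyadic boxes, each of volume at least $2^{-R}$, and numbers $|c_{\nu,B}|\le2^m$ such that
\begin{equation}\label{form}
\Big\|F-\sum_{\nu=1}^m(-1)^\nu\sigma\Big(\sum_{B\in\cB}c_{\nu,B}\chi_B\Big)\Big\|_p\le CR^{-r}.
\end{equation}
\end{prop}

We order the variables by their influence on $F$, as in Friedgut's junta theorem \cite{Fr}, and use this order to choose a space of Haar functions. In $L_2$ one could then project onto that space. For other $p$ we have no dimension-free bound on the projection. We instead smooth and project one level set at a time, and truncate each result. These truncations are the ReLU gates in \eqref{form}.

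The second result concerns interpolation in the uniform norm.

\begin{prop}\label{sampling}
Let $d,r\in\NN_+$, and let $n\ge8r\lceil\sqrt d\rceil$ be even. There is a linear operator $U$, using only values on the grid $\mathcal G=\{0,1/n,\dots,1\}^d$, such that $\|Uf\|_\infty\le C\max_{\mathcal G}|f|$ and
\[
\|f-Uf\|_\infty\le Cd^\beta n^{-r}\qquad\text{on the unit ball of }W^r_\infty([0,1]^d).
\]
\end{prop}

For every $r\ge2$ and $\varepsilon\le1$, it follows that $(C\sqrt d\,\varepsilon^{-1/r})^d$ samples suffice for uniform recovery to accuracy $\varepsilon$. For odd $r\ge3$ this matches the lower bound of \cite[Theorem 2]{Kr}, where the upper bound is $(Cd^{(r+1)/(2r)}\varepsilon^{-1/r})^d$.

\section{Conclusion and further remarks}

For $1<p\le\infty$ we have determined the best error of SignReLU networks of a given size on the Sobolev balls of \cite{LFZ}, up to factors independent of the dimension. The answer depends on the definition of these balls: the norms of the derivatives are summed for $p<\infty$ and maximized for $p=\infty$. Our networks use large weights, and both the weights and their positions may depend discontinuously on the target.

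Two questions remain open here. For $p=1$ we obtain the optimal order in $\cN$ at bounded and at unrestricted depth, but not the optimal dependence on $d$. For the intermediate depths outside Remark \ref{depths}, a gap between $K$ and $K_*$ remains.

\appendix

\section{Proofs of the basic properties}

We use the following operations on circuits without further comment. Inserting a layer of identity neurons between two circuits composes them at the cost of the sum of their sizes and the dimension of the interface. Carrying one number through one layer costs $O(1)$. Scalar circuits of different depths can be summed by running them in parallel and feeding their outputs into one running sum. This costs $O(1)$ times their total size and $O(1)$ times their largest depth. Finally,
\[
y_1\cdots y_m=\frac1{2^mm!}\sum_{\bm\epsilon\in\{\pm1\}^m}\epsilon_1\cdots\epsilon_m\Big(\sum_i\epsilon_iy_i\Big)^m,
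\]
so a product of $m$ numbers has depth $O(1)$ and size $O(m2^m)$.

\begin{proof}[{\bf Proof of Lemma \ref{simulate}}]
Put an identity neuron before and after each gate. A gate can then be replaced by several neurons without duplicating its connections.

(i) On a bounded interval, $t=\rho(t+A)-A$ for large $A$, and $|\sigma(t)-\rho(At)/A|\le1/A$. For small $a$ we have $\rho(at-1)+1=(2-at)^{-1}$. The $m$-th derivative of this function in $a$ at $a=0$ is $m!\,2^{-m-1}t^m$. As in \cite{Mh}, difference quotients therefore approximate $t^m$ uniformly with $m+1$ neurons. Uniform continuity on compact sets carries these approximations through the layers.

(ii) The ramps $H_\eta(t)=\sigma(t/\eta+1)-\sigma(t/\eta)$ take values in $[0,1]$ and converge to $H$ at every point as $\eta\downarrow0$. Replace $H$ by $H_\eta$ one layer at a time, starting with the last. At each stage the later layers are continuous, so by dominated convergence the change in $L_p(\nu)$ can be made arbitrarily small. Then apply (i).

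(iii) Use $H_\eta$ with $\eta$ smaller than the modulus of every negative number that an $H$ gate receives on the finite set.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{table}}]
By treating positive and negative parts separately, we may assume $z_i\ge0$. A function on the integers with $m$ jumps is an affine combination of $m$ gates $H$. Put $T=bL$. At most $Z/T$ entries satisfy $z_i\ge T$. We produce these directly and replace them by zero in the table.

Encode $z_i$ by $z_i$ ones followed by a zero. Group consecutive words into at most $Z/T+1$ blocks of length at most $2T$, and pad each block with zeros to length $2T$. One layer of size $O(Z/T+1)$ maps $i$ to two numbers: the binary fraction $y\in[0,1)$ spelled by its block, and the number $a$ of words that precede its word in the block. Then $z_i$ is the number of ones in the block that are preceded by exactly $a$ zeros.

Repeat the following step $2L$ times. Read the $b$-bit word $v=\lfloor2^by\rfloor$ and replace $y$ by $2^by-v$. Add to a running total the number of ones of $v$ that are preceded in $v$ by exactly $a$ zeros. Then subtract from $a$ the number of zeros of $v$. These updates are affine in the stored numbers and in the indicators of $\{v=v'\}$ and $\{v=v',a=a'\}$, where $0\le v'<2^b$ and $0\le a'<b$. So a step has depth $O(1)$ and size $O(b2^b)$. The final total is $z_i$.
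\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{count}}]
By Warren's theorem in the form of \cite{PR}, $m$ real polynomials of degree at most $D\ge1$ in $\cN$ variables have at most $(8eDm)^{\cN}$ sign vectors in $\{-1,0,1\}^m$.

A neuron without nonzero incoming weights or bias outputs zero and can be deleted. This leaves at most $\cN$ neurons, and at most $(d\cN)^{O(\cN)}$ choices for their layers and for the positions of the parameters. Fix one choice, and regard the parameters as variables.

Fix also an input and a branch of $\rho$ at each neuron. Suppose that the values computed so far are fractions with a common denominator $Q$, all numerators and $Q$ having degree at most $D$. The next preactivation is $P/Q$ with $\deg P\le D+1$, and the output is $P/Q$ or $P/(Q-P)$. If the chosen branches are the true ones, all these denominators are positive, so the preactivation has the sign of $P$.

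Passing to a common denominator after each neuron replaces $D$ by at most $2D+1$. Over all inputs and branches we get at most $M(\cN+1)2^{\cN}$ numerators of degree at most $2^{\cN}$. Their signs determine, inductively, the true branches and the output signs.

Passing to a common denominator after each layer instead replaces $D$ by at most $(\cN+1)(D+1)$. Once the signs in the earlier layers are fixed at all inputs, those in the next layer are the signs of at most $M\cN$ polynomials of degree at most $(\cN+2)^{\cL}$.

Apply Warren's bound once in the first scheme and $\cL+1$ times in the second. The logarithm of the number of output sign vectors is at most
\[
O\big(\min\{\cN(\cN+\ln(dM)),\ \cN\cL(\cL\ln\cN+\ln(dM))\}\big).
\]
After division by $M$ this bound decreases in $M\ge3$. At $M=C_*dK_*$ the quotient is $O(\ln C_*/C_*)$, which is at most $1/16$ for large $C_*$.
\end{proof}

\section{Proof of Proposition \ref{jackson}}

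Let $\EE_i^s$ average the $i$-th variable over dyadic intervals of length $2^{-s}$, and put $\EE_i^{-1}=0$. These operators commute and are contractions on every $L_p$. On an interval, a function differs from its mean by at most the integral of the modulus of its derivative. Applying this in one variable after another gives, for any set $A$ of at most $r$ coordinates,
\begin{equation}\label{poincare}
\Big\|\prod_{i\in A}(I-\EE_i^{s_i})F\Big\|_p\le2^{-\sum_{i\in A}s_i}\Big\|\Big(\prod_{i\in A}\partial_i\Big)F\Big\|_p .
\end{equation}
We also use repeatedly the telescoping identity
\begin{equation}\label{tele}
I-T_1\cdots T_k=\sum_{i=1}^kT_1\cdots T_{i-1}(I-T_i).
\end{equation}

Put $s_0=\lceil r\log_2R\rceil+1$, and let $X$ be the space of functions that are constant on dyadic cubes of side $2^{-s_0}$. It is the orthogonal sum of the ranges $X_{\bm s}$ of $\prod_i(\EE_i^{s_i}-\EE_i^{s_i-1})$, for $\bm s\in\{0,\dots,s_0\}^d$. The operator
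\[
\Gamma_i=\sum_{s=0}^{s_0-1}(I-\EE_i^s)
\]
acts on $X_{\bm s}$ as multiplication by $s_i$. Moreover
\begin{equation}\label{markov}
e^{-t\Gamma_i}=\prod_{s=0}^{s_0-1}\big(e^{-t}I+(1-e^{-t})\EE_i^s\big)
\end{equation}
is a contraction in every $L_p$ norm. For $t=\infty$ we read it as $\EE_i^0$.

\begin{lem}\label{block}
Let $1<p<\infty$ and $\gamma=\max\{1/p,1-1/p\}$. Let $J$ be a set of $k\ge1$ coordinates, $0<t\le\infty$, $\bar t=\min\{t,1\}$ and $P_{J,t}=\prod_{i\in J}e^{-t\Gamma_i}$. For $u\in X$,
\[
\|(I-P_{J,t})u\|_p\le2\min\Big\{\bar t\sum_{i\in J}\|\Gamma_iu\|_p,\ (k\bar t)^\gamma\max_{i\in J}\|\Gamma_iu\|_p\Big\}.
\]
\end{lem}

\begin{proof}
By \eqref{tele}, $I-P_{J,t}=\sum_{i\in J}W_i\Gamma_i$, where
\[
W_i=\prod_{j\in J,\,j<i}e^{-t\Gamma_j}\int_0^te^{-\tau\Gamma_i}(I-\EE_i^0)\,d\tau .
\]
The factor $s=0$ in \eqref{markov} shows that the integrand has norm at most $2e^{-\tau}$. So $W_i$ has norm at most $2\bar t$ for every exponent in $[1,\infty]$, and the first bound follows.

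On $X_{\bm s}$, $W_i$ is multiplication by
\[
w_i=\frac{1-e^{-ts_i}}{s_i}\prod_{j\in J,\,j<i}e^{-ts_j},
\]
with $w_i=0$ if $s_i=0$. We have $0\le w_i\le\bar t$ and $\sum_iw_i\le1$, so $\sum_iw_i^2\le\bar t$. Give $J$ the uniform probability measure, and view $(u_i)_{i\in J}$ as a function on $J\times[0,1]^d$. The map $(u_i)\mapsto\sum_iW_iu_i$ then has norm at most $(k\bar t)^{1/2}$ in $L_2$, and at most $2k\bar t$ in $L_1$ and $L_\infty$. By the Riesz--Thorin theorem its $L_p$ norm is at most $2(k\bar t)^\gamma$.
\end{proof}

The next lemma turns linear approximation in $L_2$ into nonlinear approximation in $L_p$. It uses level sets in the manner of the Marcinkiewicz interpolation theorem.

\begin{lem}\label{truncate}
Let $1<p<\infty$ and $0<\eta\le1$. On a uniform probability space with $2^q$ points, let $T$ be a linear contraction of both $L_1$ and $L_\infty$. Let $V$ be a linear space containing the constants such that $\dist_{L_2}(Tu,V)\le\eta\|u\|_2$ for all $u$. For every $g$ there is a sum $\Sigma$ of at most $4(q+1+\log_2\eta^{-1})$ terms $\pm\sigma(v)$, with $v\in V$ and $\|v\|_2\le3\cdot2^q\|g\|_p$, such that
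\[
\|Tg-\Sigma\|_p\le C\eta^\vartheta\|g\|_p .
\]
Here $C$ and $\vartheta>0$ depend only on $p$.
\end{lem}

\begin{proof}
Assume $\|g\|_p=1$, so that $|g|\le2^q$. For integers $j$ with $\eta\le2^j\le2^q$, let $\Omega_j=\{2^{j-1}<|g|\le2^j\}$ and let $\pi_j$ be its measure. Then $\sum_j2^{jp}\pi_j\le2^p$. Put $u_j=T(2^{-j}g\chi_{\Omega_j})$, and let $v_j$ be its orthogonal projection onto $V$. We have $\|Tg-\sum_j2^ju_j\|_\infty\le\eta$ and
\[
|u_j|\le1,\qquad\|u_j\|_1\le\pi_j,\qquad\|u_j-v_j\|_2^2\le\eta^2\pi_j,\qquad\|v_j\|_2\le1 .
\]
Define
\[
\psi(t)=\sigma(t-\eta^2)-\sigma(t-\eta^2-1)-\sigma(-t-\eta^2)+\sigma(-t-\eta^2-1).
\]
The sum $\Sigma=\sum_j2^j\psi(v_j)$ has the required form.

Let $e_j=u_j-\psi(v_j)$. The function $\psi$ is $1$-Lipschitz, and $|\psi(t)|=\min\{\sigma(|t|-\eta^2),1\}$. Hence $|e_j|\le2$ and
\[
|e_j|\le\min\{|u_j|,\eta^2\}+|u_j-v_j|,\qquad|e_j|\le2|u_j|+\eta^{-2}|u_j-v_j|^2 .
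\]
These give $\|e_j\|_2^2\le4\eta^2\pi_j$ and $\|e_j\|_1\le3\pi_j$. Fix $1<p_0<\min\{p,2\}$. By H\"older's inequality, $\|e_j\|_{p_0}^{p_0}\le4\eta^{2(p_0-1)}\pi_j$.

At each point put $Y^p=\sum_j2^{jp}|e_j|^{p_0}$. Then $|e_j|\le\min\{2,(Y2^{-j})^{p/p_0}\}$. Summing separately over $2^j\le Y$ and $2^j>Y$ yields $\sum_j2^j|e_j|\le CY$. Therefore
\[
\Big\|\sum_j2^je_j\Big\|_p^p\le C\sum_j2^{jp}\|e_j\|_{p_0}^{p_0}\le C\eta^{2(p_0-1)} .
\]
Take $\vartheta=2(p_0-1)/p$, which is less than $1$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{jackson}}]
{\bf Step 1: Ordering the variables.}
Let $\alpha_i$ be the sum of $\|D^{\bm k}F\|_p$ over $|\bm k|\le r$ with $k_i\ge1$. Then $\sum_i\alpha_i\le r$, so after a permutation of the variables $\alpha_i\le r/i$. Divide $\{1,\dots,d\}$ into the blocks $J_0=\{i\le R\}$ and $J_\ell=\{2^{\ell-1}R<i\le2^\ell R\}$ for $\ell\ge1$. Empty blocks contribute nothing below.

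Let $F_1=\prod_i\EE_i^{s_0}F\in X$. By \eqref{poincare} and \eqref{tele}, $\|F-F_1\|_p\le R^{-r}$. Since $\Gamma_i^j=\sum_{s<s_0}((s+1)^j-s^j)(I-\EE_i^s)$, inequality \eqref{poincare} gives
\[
\|\Gamma_{i_1}\cdots\Gamma_{i_j}F_1\|_p\le C\Big\|\Big(\prod_{i\in A}\partial_i\Big)F\Big\|_p,\qquad A=\{i_1,\dots,i_j\},\quad j\le r .
\]
Each set $A$ arises from at most $r^r$ tuples of length $j$. Thus
\begin{equation}\label{marginal}
\sum_{i_2,\dots,i_j}\|\Gamma_i\Gamma_{i_2}\cdots\Gamma_{i_j}F_1\|_p\le C\alpha_i\qquad(1\le j\le r).
\end{equation}

{\bf Step 2: Discarding most variables.}
Let $\ell_0=\lceil r\log_2R/(1-\gamma)\rceil$ and $F_2=\prod_{\ell>\ell_0}P_{J_\ell,\infty}F_1$. By \eqref{tele}, \eqref{marginal} and Lemma \ref{block},
\[
\|F_1-F_2\|_p\le C\sum_{\ell>\ell_0}(2^\ell R)^{\gamma-1}\le CR^{-r}.
\]
The function $F_2$ depends on $q\le s_02^{\ell_0}R\le CR^C$ binary digits, and it also satisfies \eqref{marginal}. From now on we work with functions of these digits.

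{\bf Step 3: A smoothing operator.}
Put $t_\ell=(\ell+1)/R$, $P_\ell=P_{J_\ell,t_\ell}$, $P=\prod_{\ell\le\ell_0}P_\ell$ and $g=(I-P)^rF_2$. By \eqref{tele},
\[
\|g\|_p\le\sum_{\ell_1,\dots,\ell_r}\big\|(I-P_{\ell_1})\cdots(I-P_{\ell_r})F_2\big\|_p .
\]
Consider one term, reordered so that $\ell=\ell_1$ is the largest index, and set $u=\prod_{j\ge2}(I-P_{\ell_j})F_2$. The first bound of Lemma \ref{block}, used $r-1$ times, and \eqref{marginal} give $\|\Gamma_iu\|_p\le Ct_\ell^{r-1}\alpha_i$. If $\ell=0$, one more use of that bound shows that the term is at most $CR^{-r}$. If $\ell\ge1$, the second bound shows that it is at most
\[
C\big(2^\ell(\ell+1)\big)^\gamma\,t_\ell^{r-1}\,(2^\ell R)^{-1}\le C(\ell+1)^r2^{-(1-\gamma)\ell}R^{-r}.
\]
At most $(\ell+1)^r$ terms have largest index $\ell$. Hence $\|g\|_p\le CR^{-r}$.

{\bf Step 4: The boxes.}
Put $b_i=\ell+1$ for $i\in J_\ell$. On $X_{\bm s}$ the operator $P$ is multiplication by $\exp(-\sum_ib_is_i/R)$. Let $V$ be the sum of the spaces $X_{\bm s}$ with $\sum_ib_is_i\le R$. The number of such $\bm s$ is at most
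\[
e^R\prod_i(1-e^{-b_i})^{-1}\le\exp\Big(R+2R\sum_{\ell\ge0}2^\ell e^{-\ell-1}\Big)\le e^{5R}.
\]
Let $\cB$ consist of all dyadic boxes with side lengths $2^{-s_i}$ for one of these $\bm s$, where $s_i=0$ for discarded variables. Since $|\bm s|\le R$, the boxes have volume at least $2^{-R}$, and $\#\cB\le e^{6R}$. Expanding the component in each $X_{\bm s}$ writes any $v\in V$ as $\sum_{B\in\cB}c_B\chi_B$ with $|c_B|\le2^{R/2}\|v\|_2$.

{\bf Step 5: Recovering $F_2$ from $g$.}
On functions of mean zero, the eigenvalues of $P$ lie in $(0,e^{-1/R}]$. Therefore
\[
F_2=\int F_2+\sum_{j\ge0}\binom{j+r-1}{r-1}P^jg .
\]
Comparing $L_p$ and $L_2$ norms on $2^q$ points gives $\|P^jg\|_p\le4^qe^{-j/R}\|g\|_p$. So the terms with $j>j_0=\lceil2R(q\ln4+r\ln R)\rceil$ contribute at most $C4^qR^re^{-j_0/(2R)}\|g\|_p\le C\|g\|_p$.

For $j\le j_0$ apply Lemma \ref{truncate} with $T=P^j$ and $\eta=e^{-j}$. Its hypothesis holds because the eigenvalues of $P$ on $V^\perp$ are below $e^{-1}$. The total error is at most
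\[
C\sum_{j\ge0}(j+1)^{r-1}e^{-\vartheta j}\|g\|_p\le CR^{-r}.
\]
Including the constant $\int F_2$, we have used at most $CR^C$ terms $\pm\sigma(v)$, with $v\in V$ and $\|v\|_2\le\exp(CR^C)$. Inserting zero terms brings the sum into the form \eqref{form}, with $m\le CR^C$ independent of $F$ and $d$.
\end{proof}

\section{Proof of Proposition \ref{sampling}}

\begin{proof}[{\bf Proof of Proposition \ref{sampling}}]
We interpolate at two nearby nodes and $r-2$ distant ones. Put $m=4\lceil\sqrt d\rceil$. For an integer $0\le j\le n-2$, let $\varsigma=1$ if $j\le n/2$ and $\varsigma=-1$ otherwise. In the variable $u=nx-j$, take the nodes $0$, $2$ and $y_k=\varsigma mk$ for $1\le k\le r-2$. Since $n\ge2mr$, all of them are grid points of $[0,1]$.

Let $u\in[0,2]$. The Lagrange weights of $0$ and $2$ are nonnegative, because no $y_k$ lies in $[0,2]$. The weight of $y_k$ has modulus
\[
\Big|\frac{u(u-2)}{y_k(y_k-2)}\prod_{k'\ne k}\frac{u-y_{k'}}{y_k-y_{k'}}\Big|\le\frac{2r^r}{m^2}.
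\]
The weights sum to $1$, so their moduli sum to at most $1+C/d$. For a univariate $g$ with $\|g^{(r)}\|_\infty\le1$, the interpolation error is at most $(mr)^{r-2}n^{-r}$ if $r\ge2$, by the usual remainder formula. It is at most $2/n$ if $r=1$. In both cases it is at most $Cd^{\beta-1}n^{-r}$.

We join these interpolants by a partition of unity. For $t=nx$ and $a\in\{0,1,2,3\}$ put
\[
\lambda_a=\sigma\big(1-\dist(t-a-1,4\ZZ)\big),\qquad j_a=\min\big\{\sigma\big(t-\dist(t-a,4\ZZ)\big),\,n-2\big\}.
\]
Then $\sum_a\lambda_a=1$. Whenever $\lambda_a>0$, the number $j_a$ is an integer and $t\in[j_a,j_a+2]$. Averaging the interpolants for $j=j_a$ with the weights $\lambda_a$ gives an operator
\begin{equation}\label{rule}
g\mapsto\sum_\nu\omega_\nu(x)\,g(\xi_\nu(x))
\end{equation}
with at most $8r$ terms. It obeys the same error bound, $\sum_\nu|\omega_\nu|\le1+C/d$, and $\xi_\nu(x)$ is a grid point whenever $\omega_\nu(x)\ne0$.

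Let $U_i$ apply \eqref{rule} in the $i$-th variable, and let $U=U_1\cdots U_d$. All partial products have norm at most $(1+C/d)^d\le e^C$. By \eqref{tele}, $\|f-Uf\|_\infty\le e^C\sum_i\|f-U_if\|_\infty\le Cd^\beta n^{-r}$.
\end{proof}

\begin{rem}\label{rulecircuit}
The functions $\omega_\nu$ and $\xi_\nu$ can be taken to be continuous circuits of depth $O(1)$ and size $C\sqrt n$. Indeed,
\[
\dist(t,4\ZZ)=\dist\big(\dist(t,4\lceil\sqrt n\rceil\ZZ),4\ZZ\big)
\]
is a composition of two functions with $O(\sqrt n)$ linear pieces on the relevant intervals. The sign $\varsigma$ extends to a piecewise linear function of $j_a$ with two knots. The Lagrange weights are polynomials of degree at most $r+1$ in $t-j_a$ and $\varsigma$.
\end{rem}

\section{Proof of Theorem \ref{main} and Corollary \ref{size}}

Fix integers $1\le L\le S$, and let $n=2^{l_0}$ be the largest power of two with $n^d\le K(S,L)$. Note that $n\le S^2$. We apply Lemma \ref{table} with $b=\lceil\frac14\log_2(2S/L)\rceil$, which satisfies
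\begin{equation}\label{bchoice}
n^d\le4bSL,\qquad4^b\le6\sqrt{S/L}.
\end{equation}
Call a circuit \emph{admissible} if it has depth $O(L)$ and size at most $C^dS$. By \eqref{bchoice}, every table with $Z\le C^dn^d$ has an admissible circuit.

Let $1\le p\le\infty$, and let $G\in W^r_p([0,1]^d)$ satisfy $\sum_{|\bm k|=r}\|D^{\bm k}G\|_p\le1$. For a dyadic cube $Q$ of side $h$, let $\|\cdot\|_Q$ be the $L_p$ norm for normalized measure on $Q$, and put $a_Q=\sum_{|\bm k|=r}\|D^{\bm k}G\|_Q$. By Minkowski's inequality,
\begin{equation}\label{average}
\Big\|\sum_{Q\text{ of side }h}a_Q\chi_Q\Big\|_p\le1 .
\end{equation}
Let $T_Q$ be the polynomial of total degree less than $r$ with $\int_QD^{\bm k}(G-T_Q)=0$ for all $|\bm k|<r$. By \eqref{poincare} and \eqref{tele}, a function $u$ of mean zero on $Q$ satisfies $\|u\|_Q\le h\sum_i\|\partial_iu\|_Q$. A multi-index of order at most $r$ has at most $r$ immediate predecessors. Downward induction on $j$ therefore gives
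\begin{equation}\label{taylor}
\sum_{|\bm k|=j}\|D^{\bm k}(G-T_Q)\|_Q\le(rh)^{r-j}a_Q\qquad(0\le j\le r).
\end{equation}
We first store these polynomials, following the multilevel scheme of \cite{Si}.

\begin{lem}\label{poly}
Some admissible circuit $\Psi_0$ equals, on each dyadic cube $Q$ of side $1/n$, a polynomial $\widetilde T_Q$ of degree less than $r$ with $\sup_Q|T_Q-\widetilde T_Q|\le(dn)^{-r}$.
\end{lem}

\begin{proof}
For a cube $Q$ of side $h=2^{-l}$, $0\le l\le l_0$, write $T_Q$ in the local variable $\bm u\in[0,1]^d$ of $Q$. Round its coefficients to multiples of $\delta h^r$, where $\delta=(d+1)^{-2r}$. The result $\widetilde T_Q$ is within $(h/d)^r$ of $T_Q$ on $Q$.

If $Q'$ is the parent of $Q$, its local variable is $(\bm u+\bm e)/2$ for some $\bm e\in\{0,1\}^d$. Hence
\begin{equation}\label{diff}
\widetilde T_Q-\widetilde T_{Q'}=\delta h^r\sum_{|\bm k|<r}z_{Q,\bm k}\bm u^{\bm k}\qquad\text{with }z_{Q,\bm k}\in\ZZ .
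\end{equation}
Each coefficient of a polynomial of degree less than $r$ is at most $C^d$ times its $L_1([0,1]^d)$ norm. To see this, integrate against tensor products of the univariate basis dual to $1,u,\dots,u^{r-1}$. Thus \eqref{taylor} gives $|z_{Q,\bm k}|\le C^d(1+a_Q+a_{Q'})$. By \eqref{average}, for fixed $l$ and $\bm k$ these integers form a table with $Z\le C^d2^{ld}\le C^d2^{l-l_0}n^d$.

The first $l$ binary digits of a coordinate can be read in four rounds, each using $O(n^{1/4})=O(\sqrt S)$ gates $H$. This gives the index of $Q$ and the local variable $\bm u$. Read the tables of level $l$ by Lemma \ref{table}, with depth parameter $\lceil2^{(l-l_0)/2}L\rceil$, and evaluate \eqref{diff}. By \eqref{bchoice}, this takes depth $O(L)$ and size
\[
C^d\big(2^{(l-l_0)/2}S+\sqrt S\big).
\]
Add these circuits, for $1\le l\le l_0$, to the polynomial of level $0$. Since $l_0\le2\log_2S$, the total size is at most $C^dS$.
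\end{proof}

\begin{proof}[{\bf Proof of the upper bounds in Theorem \ref{main}}]
{\bf Step 1: Correcting the polynomials for $p<\infty$.}
Put $G(\bm\theta)=f(\cos\pi\theta_1,\dots,\cos\pi\theta_d)$, as in \cite{LFZ}. This substitution carries Lebesgue measure on $[0,1]^d$ to $\mu$. Each $D^{\bm k}G$ is a combination, with coefficients bounded by $C$, of the derivatives $D^{\bm k'}f$ for which $\bm k'\le\bm k$ has the same support as $\bm k$. Each $\bm k'$ occurs for at most $r^r$ indices $\bm k$. After dividing $f$ by a constant, we may therefore assume $\sum_{|\bm k|\le r}\|D^{\bm k}G\|_p\le1$.

For $p=1$ take $\Psi=\Psi_0$. By \eqref{average} and \eqref{taylor}, $\|G-\Psi\|_1\le Cn^{-r}$.

Let $1<p<\infty$. On a cube $Q$ of side $1/n$, write $G-T_Q$ in the local variable as $C_1n^{-r}z_QF_Q(\bm u)$, where $z_Q=\lfloor a_Q\rfloor+1$ and $C_1=(r+1)r^r$. By \eqref{taylor}, Proposition \ref{jackson} applies to $F_Q$. We use it with $R=d$.

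There are at most $\binom{2d}{d}2^d\le8^d$ dyadic boxes of volume at least $2^{-d}$, so we may use all of them for every $Q$. Round the coefficients in \eqref{form} to multiples of $2^{-m'}$, where $m'=\lceil\log_2(m8^dd^r)\rceil$. This gives a function $\widetilde F_Q$ with $\|F_Q-\widetilde F_Q\|_p\le Cd^{-r}$, described by $C^d$ bits in a format independent of $Q$.

Each of these bits, as a function of $Q$, is a table with $Z\le2n^d$. By \eqref{average}, the numbers $z_Q$ form a table with $Z\le3n^d$. From the bits and $\bm u$, a circuit of depth $O(1)$ and size $C^d$ evaluates $\widetilde F_Q(\bm u)$. So the function $\Psi=\Psi_0+C_1n^{-r}z_Q\widetilde F_Q(\bm u)$ is admissible. It satisfies $\|G-\Psi\|_Q\le C(dn)^{-r}(1+a_Q)$, and hence
\[
\|G-\Psi\|_p\le C(dn)^{-r}.
\]

{\bf Step 2: Returning to the variable $\bm x$.}
The function $\theta(x)=\pi^{-1}\arccos x$ is analytic and bounded by $1$ on the unit disc. For $0\le j<M$, replace it on $[1-2^{-j},1-2^{-j-1})$ by its Taylor polynomial of degree $M$ at the left endpoint. By Cauchy's estimate the error is at most $2^{-M}$. Use the value $0$ on $[1-2^{-M},1]$, extend by $\theta(-x)=1-\theta(x)$, and clip the result to $[0,1]$. This gives a circuit $\widetilde\theta$ of depth $O(1)$ and size $O(M^3)$, with uniform error at most $\kappa=2^{-M/2}$.

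The function $\Psi$ is a polynomial on each dyadic cube of side $2^{-d}/n$. We have $\|G\|_Q\le n^d$ and $a_Q\le n^d$. The coefficient bounds in Proposition \ref{jackson} and in the proof of Lemma \ref{poly} then show that $\Psi$ and its first partial derivatives are bounded on these cubes by $\Lambda=(2n)^{Cd^C}$. Outside a set of measure $d2^{d+1}n\kappa$, the points $\bm\theta(\bm x)$ and $\widetilde{\bm\theta}(\bm x)$ lie in the same such cube. Thus
\[
\|\Psi\circ\bm\theta-\Psi\circ\widetilde{\bm\theta}\|_{L_p(\mu)}\le\Lambda\big(d\kappa+2(d2^{d+1}n\kappa)^{1/p}\big).
\]
This is at most $(dn)^{-r}$ for some $M\le Cd^C\ln(2n)$. Since $n\le S^2$, the circuit $\Psi\circ\widetilde{\bm\theta}$ is admissible.

{\bf Step 3: The case $p=\infty$.}
If $n<8r\lceil\sqrt d\rceil$, the zero network has error at most $Cd^\beta n^{-r}$. Otherwise apply Lemma \ref{poly} to $G=d^{-r}f$. By \eqref{taylor}, $|f-d^r\Psi_0|\le Cd^rn^{-r}$ everywhere. Rounding the values of $n^r(f-d^r\Psi_0)$ on $\mathcal G$ to integers gives a table with $Z\le C^dn^d$. By Lemmas \ref{table} and \ref{simulate}(iii), there is a continuous admissible circuit $\Psi_1$ with $|f-\Psi_1|\le n^{-r}$ on $\mathcal G$. Proposition \ref{sampling} now gives $\|f-U\Psi_1\|_\infty\le Cd^\beta n^{-r}$. The sum
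\[
U\Psi_1(\bm x)=\sum_{\nu_1,\dots,\nu_d}\Psi_1\big(\xi_{\nu_1}(x_1),\dots,\xi_{\nu_d}(x_d)\big)\prod_i\omega_{\nu_i}(x_i)
\]
has at most $(8r)^d$ terms. By Remark \ref{rulecircuit}, it is a continuous admissible circuit.

{\bf Step 4: Choosing the parameters.}
By Lemma \ref{simulate}, the errors above are achieved, up to a factor $2$, by SignReLU networks of depth at most $\cL_0L$ and size at most $C_0^dS$. Here $\cL_0\ge3$ is absolute and $C_0\ge2$.

Suppose first that $\cN\ge C_0^d$. Take $S=\lfloor\cN/C_0^d\rfloor$ and $L=\max\{1,\lfloor\cL/(\cL_0C_0^d)\rfloor\}$. Monotonicity and homogeneity give $K(S,L)\ge(2\cL_0C_0^d)^{-2}K$, where $K=K(\cN,\cL)$. Hence $n\ge cK^{1/d}$, and all three upper bounds follow.

Suppose now that $\cN<C_0^d$, so that $K^{1/d}\le C_0^2$. The zero network proves (ii) and (iii). For (i) we have $d(K^{1/d}-1)\le K^{1/d}\ln K\le C\ln\cN$, so it suffices to achieve the error $C(\ln\cN)^{-r}$.

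Apply Proposition \ref{jackson} directly to $G$. Each box in \eqref{form} restricts at most $R$ coordinates, and it is also a box in the variable $\bm x$. Its indicator therefore costs $O(R)$, whatever $d$ is. Lemma \ref{simulate} yields a SignReLU network of depth $O(1)$, size at most $e^{C_2R}$ and error at most $CR^{-r}$. We may assume that $\cL_0$ exceeds this depth. Choose $R=\lfloor\ln\cN/C_2\rfloor$, and use the zero network if this is $0$.
\end{proof}

\begin{proof}[{\bf Proof of the lower bounds in Theorem \ref{main}}]
{\bf The case $1\le p<\infty$.}
For $k\le d$ we have $E_p(\cN,\cL,d)\ge E_p(\cN,\cL,k)$. Indeed, when the target depends on $k$ variables, Fubini's theorem lets us freeze the other inputs of a network without increasing its error or its size.

Work in dimension $k$, with $n=\lceil(C_*kK_*)^{1/k}\rceil\le CK_*^{1/k}$ and $M=n^k$. Divide $[-\frac12,\frac12]$ into $n$ equal intervals. On the $j$-th interval place a rescaled copy $\varphi_j\ge0$ of a fixed smooth bump, normalized by $\int\varphi_j^p\,d\mu=1/n$ in one dimension. The density of $\mu$ varies by a factor less than $2$ there, so $\int|\varphi_j^{(s)}|^p\,d\mu\le(Cn^s)^p/n$ for $s\le r$.

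Put $\varphi_{\bm j}(\bm x)=\prod_i\varphi_{j_i}(x_i)$ and $f_{\bm\epsilon}=\sum_{\bm j}\epsilon_{\bm j}\varphi_{\bm j}$ for $\bm\epsilon\in\{\pm1\}^M$. A derivative of order at most $r$ affects at most $r$ factors, and there are at most $(k+1)^r$ such derivatives. So the Sobolev norm of $f_{\bm\epsilon}$ is at most $C(kn)^r$.

Choose any network $\Phi_{\bm\epsilon}$ of the allowed size and depth for each $\bm\epsilon$. Let $X_{\bm j}$ be independent points with laws $M\varphi_{\bm j}^p\,d\mu$. Then
\[
\|f_{\bm\epsilon}-\Phi_{\bm\epsilon}\|_{L_p(\mu)}^p\ge\frac1M\,\EE\,\#\{\bm j:\sgn\Phi_{\bm\epsilon}(X_{\bm j})\ne\epsilon_{\bm j}\}.
\]
Fix the points and choose $\bm\epsilon$ uniformly. By Hoeffding's inequality, it disagrees with a given sign vector in fewer than $M/4$ places with probability at most $e^{-M/8}$. By Lemma \ref{count}, with probability at least $1-e^{-M/16}\ge1/2$ it disagrees with every network in at least $M/4$ places. So the right side is at least $1/8$ for some $\bm\epsilon$, and
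\[
E_p(\cN,\cL,d)\ge c\,(kK_*^{1/k})^{-r}.
\]
If $d<\ln K_*$, take $k=d$ and use $K_*^{1/d}\le2(K_*^{1/d}-1)$. Otherwise take $k=\lceil\ln K_*\rceil$ and use $kK_*^{1/k}\le2e\ln K_*\le2e\,d(K_*^{1/d}-1)$.

{\bf The case $p=\infty$.}
Let $M=\lceil C_*dK_*\rceil$ and $s=\min\{r,2\}$. The unit ball of $\ell_s^d$ has volume at most $(6d^{-1/s})^d$. Greedy selection therefore gives $M$ points $\bm x_j\in[0,1]^d$ at mutual $\ell_s$ distance at least $2\tau$, where
\[
\tau=\min\{1,\ d^{1/s}M^{-1/d}/12\}.
\]
For $r=1$ use the bumps $\sigma(\tau-\|\bm x-\bm x_j\|_1)$. For $r\ge2$ use, as in \cite{Kr}, the bumps $c\tau^r\psi(\|\bm x-\bm x_j\|_2^2/\tau^2)$, where $\psi$ is smooth, $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. By the chain rule, their partial derivatives of order at most $r$ are bounded by $1$ for a suitable $c$ independent of $d$.

Every signed sum of these bumps lies in the unit ball. By Lemma \ref{count}, some choice of signs at the points $\bm x_j$ is realized by no network. Hence $E_\infty\ge c\tau^r$. This is the claim, since $r/s=\beta$ and $M^{1/d}\le CK_*^{1/d}$.
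\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{size}}]
At $\cN=\cL=\cL_0$, the lower bounds of Theorem \ref{main} are bounded away from zero uniformly in $d$. So $\cN_p(\varepsilon,d)>\cL_0$ if $\varepsilon_0$ is small. Put $K=K_*=\cN^2$ in the theorem and solve for $\cN$. Rounding up to an integer is absorbed by enlarging $C$.
\end{proof}

\end{document}
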